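# The most probable string of a one-letter stochastic grammar

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical proof that the most probable string of a *Stochastic Regular Grammar* is hard to find writes a truth assignment into the letters of the string. With a single letter only the length is left to choose, and the problem is to find the most likely absorption time of a Markov chain. We give a polynomial time algorithm with approximation ratio $4\sqrt n$, where $n$ is the number of non-terminals. Under the Generalized Riemann Hypothesis, ratio $n^{1/7-\epsilon}$ is impossible unless **NP** $\subseteq$ **BPP**. If rules may carry negative weights the algorithm still applies, and its exponent $1/2$ is optimal unless **NP** $\subseteq$ **BPP**. The results extend to grammars whose strings lie in a fixed regular language, where the degree of growth of the language multiplies the exponents.

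**Keywords:** Stochastic languages, most probable string, hitting times, approximation algorithms, computational complexity.

## 1 Introduction

A stochastic grammar is often asked for a single prediction, and the natural one is its most probable string. For a deterministic grammar a shortest path computation finds this string. For an ambiguous grammar, many unlikely derivations of one string can together outweigh the best derivation.

Goodman [8] and Casacuberta and de la Higuera [4] proved that the problem is **NP**-hard. The latter also excluded approximation schemes and asked whether a constant ratio is achievable. Lyngsø and Pedersen [12] answered negatively, in the setting of hidden Markov models. De la Higuera and Oncina [9] showed that the most probable string can have superpolynomial length. They gave an algorithm that is polynomial in the inverse of its probability, a quantity that can be exponential in the size of the grammar.

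In [4] the decision problem bounds the length of the string by the number of non-terminals, whereas the optimization problem has no bound. The difference plays no part there, since the reduction produces strings of a single length. Over a one-letter alphabet, however, the bounded problem is trivial, and all the difficulty lies in the unbounded one. *How well can the most probable string be approximated when only its length has to be chosen?*

Some neighbouring facts are known. Cycles of prime lengths, introduced by Stockmeyer and Meyer [16], make exact questions on one-letter automata hard; see [1] for probabilistic acceptors. Norris, Peres and Zhai [14] proved that a hitting time of an $n$-state Markov chain equals $t$ with probability at most $n/t$. We know of no earlier approximation guarantee for the one-letter problem, and of no inapproximability result.

Section 2 gives an algorithm with ratio $4\sqrt n$. Section 3 shows that the one-letter problem is outside **APX** unless **P** = **NP**, and then obtains the lower bound $n^{1/7-\epsilon}$. Only this bound and its extension use the Riemann Hypothesis. Section 4 proves that the exponent $1/2$ is optimal when weights may be negative. Section 5 passes from $a^\star$ to an arbitrary regular language.

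## 2 The Most Probable Length Problem

**Definition 1:** Let $G=\langle N,\Sigma,R,S,P\rangle$ have $n=|N|$ non-terminals, start symbol $S$, and rules $A\to aB$ and $A\to a$ with rational weights given by $P$. A derivation weighs the product of the weights of its rules, and $pr_G(w)$ is the total weight of the derivations of $w$.

- $G$ is a *Stochastic Regular Grammar* (*SRG*) if the weights are positive and those of each non-terminal sum to 1.
- $G$ is a *signed grammar* if $pr_G(w)\ge0$ for all $w$ and $\sum_w pr_G(w)\le1$, whatever the signs of the weights.

We write $opt(G)=\max_w pr_G(w)$.

Every *SRG* is a signed grammar. The distributions defined by signed grammars are the rational stochastic languages of [6]. Weights are written in binary.

**Problem** *Most Probable Length* (*MaxPL*).
**Instance** A *SRG* $G$ over $\Sigma=\{a\}$.
**Solution** An integer $t$, in binary.
**Measure** $pr_G(a^t)$.

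An algorithm has *ratio* $\rho$ if its solution always has measure at least $opt(G)/\rho$.

**Example 1.** Give $S\to aS$ and $A\to aA$ probability $1-\delta$, and give $S\to aA$ and $A\to a$ probability $\delta$. Then $pr_G(a^t)=(t-1)\delta^2(1-\delta)^{t-2}$ for $t\ge2$. The best derivation yields $aa$, of probability $\delta^2$, while $opt(G)=\Theta(\delta)$. So the best derivation has unbounded ratio already for $n=2$.

After adding a final state, we can write $pr_G(w)=\alpha M_wf$, where $\alpha$ is a row vector, $f$ is a column vector, and the matrices have dimension $n+1$ and satisfy $M_{xy}=M_xM_y$. Let $D$ be a common denominator of the weights. We ignore the case $pr_G\equiv0$. The vectors $\alpha M_w$ with $|w|\le n$ span all the vectors $\alpha M_w$, so some string of length at most $n$ has non-zero probability. Hence

$$opt(G)\ge D^{-n}.\tag{1}$$

The first lemma says that a peak cannot rise far above the quadratic mean. It is a discrete form of an inequality of Borwein and Erdélyi [3] for exponential sums, and it uses their shift argument.

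**Lemma 1:** If $u_s=\alpha M^sf$ with $M$ a real $d\times d$ matrix, then for all $t\ge0$,

$$(t+1)\,u_t^2\le d\sum_{s=0}^{2t}u_s^2 .$$

**Proof of Lemma 1:** As $\beta$ varies, the vectors $(\beta M^if)_{0\le i\le t}$ form a subspace $V\subseteq\mathbb R^{t+1}$ of dimension at most $d$. The orthogonal projection $\Pi$ onto $V$ has trace at most $d$, so $\Pi_{jj}\le d/(t+1)$ for some $j$. Every $v\in V$ satisfies $v_j^2=\langle v,\Pi e_j\rangle^2\le\Pi_{jj}\|v\|^2$. Take $\beta=\alpha M^{t-j}$. Then $v_j=u_t$ and $\|v\|^2=\sum_{s=t-j}^{2t-j}u_s^2$. ▽

Quadratic means can be computed over exponentially long intervals. We state this in the generality needed in Section 5. A *dyadic interval* is a set of $2^j$ consecutive non-negative integers, given in binary.

**Lemma 2:** Given a signed grammar $G$, strings $x_0,y_1,x_1,\dots,y_k,x_k$ and dyadic intervals $I_1,\dots,I_k$, the mean of $pr_G(x_0y_1^{t_1}x_1\cdots y_k^{t_k}x_k)^2$ over $I_1\times\dots\times I_k$ can be computed with absolute error $\xi$ in time polynomial in the size of the data and $\log(1/\xi)$.

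**Proof of Lemma 2:** Make the representation $(\alpha,M,f)$ minimal, which takes polynomial time by linear algebra. There are then strings $v_i,v'_j$ of length at most $n$ such that the matrix $U$ with rows $\alpha M_{v_i}$ and the matrix $U'$ with columns $M_{v'_j}f$ are invertible. The entries of $UM_wU'$ are probabilities. So the entries of $M_w$ are bounded by $2^{\mathrm{poly}}$, uniformly in $w$.

We have $pr_G(w)^2=(\alpha\otimes\alpha)(M_w\otimes M_w)(f\otimes f)$. For $C=M_y\otimes M_y$,

$$\sum_{s=c}^{c+2^j-1}C^s=C^c\prod_{i<j}\bigl(I+C^{2^i}\bigr).$$

With repeated squaring, the required sum takes polynomially many additions and multiplications, and all exact intermediate values are bounded by $2^{\mathrm{poly}}$. As long as errors stay below 1, each operation multiplies the largest absolute error by at most $2^{\mathrm{poly}}$. Fixed point arithmetic with polynomially many bits therefore suffices. ▽

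Let $u_s=pr_G(a^s)$ and $H=\lceil\log_2(4(n+1)D^n)\rceil$. Consider the following algorithm, in which every mean of $u_s^2$ is estimated with error $\xi=D^{-2n}/(16(n+1)(H+1))$.

- Among the intervals $[0,2^h)$ with $0\le h\le H$, select one with the largest estimated mean.
- While the interval has several elements, replace it by the half with the larger estimated mean.
- Return the remaining element.

**Theorem 1:** *MaxPL* has a deterministic polynomial time algorithm with ratio $4\sqrt n$. The same holds for signed grammars.

**Proof of Theorem 1:** The running time is polynomial by Lemma 2. Let $u_t=\mu=opt(G)$. Since $\sum_su_s^2\le\mu\sum_su_s\le\mu$, Lemma 1 and (1) give

$$t+1\le(n+1)/\mu\le(n+1)D^n.\tag{2}$$

Choose $h$ with $2(t+1)\le2^h<4(t+1)$. Then $h\le H$, and Lemma 1 gives

$$u_t^2\le4(n+1)\cdot2^{-h}\sum_{s<2^h}u_s^2.\tag{3}$$

One half of an interval always has a mean at least that of the whole. Each of the at most $H+1$ selections thus loses at most $2\xi$. The returned integer $s$ satisfies

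$$u_s^2\ge\frac{\mu^2}{4(n+1)}-2(H+1)\xi\ge\frac{\mu^2}{8(n+1)}\ge\frac{\mu^2}{16n}.\qquad\triangledown$$

## 3 Stochastic Regular Grammars Made of Cycles

A reduction has *gap* $\gamma$ if it maps an instance of an **NP**-hard problem to a grammar $G$ and a rational $\theta>0$, with $opt(G)\ge\theta$ for positive instances and $opt(G)\le\theta/\gamma$ for negative ones. A randomized reduction must achieve this with probability at least $2/3$. Since solutions can be evaluated by Lemma 2, an algorithm with ratio $\gamma/2$ then decides the instance. We write $\sigma$ for the size of the instance and assume throughout that it is sufficiently large.

A *test* is a pair $(d_i,E_i)$ with $E_i\subseteq\mathbb Z_{d_i}$. An integer $t$ *passes* it if $t\bmod d_i\in E_i$. Given $m$ tests, let $val(t)$ be the number that $t$ passes. Given also an integer $T\ge1$, put $\delta=1/(2T)$ and build the following *SRG*, which has $2+\sum_i d_i$ non-terminals.

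- For $1\le i\le m$, the rule $S\to aA^i_0$ has probability $1/m$.
- For $1\le i\le m$ and $j\in\mathbb Z_{d_i}$:
  - the rule $A^i_j\to aA^i_{j+1}$ has probability $1-\delta$;
  - the remaining probability $\delta$ goes to $A^i_j\to a$ if $j\in E_i$, and to $A^i_j\to aZ$ otherwise.
- The rules $Z\to a$ and $Z\to aZ$ have probabilities $\delta/m$ and $1-\delta/m$.

**Lemma 3:** Let $\ell\ge1$. If $val(t)=m$ for some $0\le t\le T$, then $opt(G)\ge\delta/2$. If $val(t)\le\ell$ for all $0\le t\le2T\ln m$, then $opt(G)\le2\ell\delta/m$. The gap between these cases is $m/(4\ell)$.

**Proof of Lemma 3:** Derivations through $Z$ contribute at most $\delta/m$ to any one string. Hence

$$pr_G(a^{t+2})=\frac\delta m\Bigl((1-\delta)^t\,val(t)+\kappa_t\Bigr),\qquad0\le\kappa_t\le1.$$

Now $(1-\delta)^t\ge1/2$ for $t\le T$, and $(1-\delta)^t\le1/m$ for $t>2T\ln m$. ▽

A first lower bound follows from the theorem of Dinur, Fischer, Kindler, Raz and Safra [7]. For every $\beta<1$, it reduces *SAT* to systems of polynomially many constraints, of bounded arity and over a domain of at most polynomial size. For positive instances the system is satisfiable. For negative ones no assignment satisfies more than a fraction $2^{-(\log\sigma)^\beta}$ of the constraints.

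**Theorem 2:** For every $0<\beta<1$, approximating *MaxPL* with ratio $2^{(\log n)^\beta}$ is **NP**-hard.

**Proof of Theorem 2:** Apply [7] with an exponent $\beta'\in(\beta,1)$, and replicate the system so that it has $m\ge\sigma$ constraints. As in [16], give each variable its own prime, of polynomial size and larger than the domain. Read the value of the variable from $t$ modulo this prime, through any surjection onto the domain.

Each constraint becomes a test whose modulus is a product of boundedly many primes, so $n=\sigma^{O(1)}$. If $T$ is the product of all the primes, every assignment is read from some $t\le T$. Lemma 3 gives gap $2^{(\log\sigma)^{\beta'}}/4$, which exceeds $2\cdot2^{(\log n)^\beta}$. ▽

To reach a power of $n$, we take $T$ far smaller than the product of the moduli. The residues of $t$ are then strongly dependent, and they can be used to test whether a number $c+bt$ is a perfect power.

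By *GRH* we mean the Riemann Hypothesis for Dedekind zeta functions. Let $q$ be an odd prime and $y$ a positive integer that is not a $q$-th power. Under *GRH*, with $p$ ranging over primes and with absolute implied constants,

$$\#\{p\le Y: p\equiv1\ (\mathrm{mod}\ q)\}=\frac{\mathrm{Li}(Y)}{q-1}+O\bigl(\sqrt Y\log(qY)\bigr),\tag{4}$$

$$\#\{p\le Y: p\equiv1\ (\mathrm{mod}\ q),\ y\text{ is a }q\text{-th power mod }p\}=\frac{\mathrm{Li}(Y)}{q(q-1)}+O\bigl(\sqrt Y\log(qyY)\bigr).\tag{5}$$

These are cases of the effective Chebotarev theorem of Lagarias and Odlyzko, in the form of [15, Théorème 4 and Proposition 6]. They count the completely split primes of $\mathbb Q(\zeta_q)$ and $\mathbb Q(\zeta_q,y^{1/q})$. These fields have degrees $q-1$ and $q(q-1)$ and ramify only at primes dividing $qy$, which the error term absorbs. Estimates of this kind go back to Hooley [10], and Koiran [11] used them to decide solvability by reduction modulo primes.

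Manders and Adleman [13] proved that detecting a square in a finite arithmetic progression is **NP**-complete. We need a version for $q$-th powers, in which the numbers have length nearly linear in $q$ and there is slack in the range. We reduce from *Subset Sum*: given positive integers $w_1,\dots,w_s,\tau$, with $s\ge3$, is $\tau$ the sum of some of the $w_j$?

**Lemma 4:** Assume *GRH*. Given a *Subset Sum* instance of size $\sigma$ and a prime $q\ge\sigma$, a randomized algorithm computes in time $q^{O(1)}$ positive integers $c,b,T$ with $\log(c+bqT)=O(q\sigma^2\log q)$ such that, with probability at least $0.9$:

1. if the instance is positive, $c+bt$ is a $q$-th power for some $0\le t\le T$;
2. if it is negative, $c+bt$ is not a $q$-th power for any $0\le t\le qT$.

**Proof of Lemma 4:** Put

$$W=1+\tau+\sum_jw_j,\qquad K=100q^s,\qquad Q=(WK)^6,\qquad\eta=sK/Q,$$

so that $2q\eta<1/W$.

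*Choice of primes.* For integers $2\le i<q$, $1\le h\le K$ and $|h'|\le4qsK$, consider the integer

$$\prod_\omega\bigl(h(1+\omega+\dots+\omega^{i-1})-h'\bigr),\tag{6}$$

where $\omega$ ranges over the primitive complex $q$-th roots of unity. It is non-zero, because $\omega$ has degree $q-1$ and $1\le i-1\le q-2$. Its absolute value is at most $(5qsK)^{q-1}<Q^q$. Call a prime larger than $Q$ *bad* if it divides one of these integers. There are at most $9q^2sK^2\cdot q\le K^4\le Q^{2/3}$ bad primes.

Since $q\le Q^{1/18}$, estimate (4) shows that $(Q,2Q]$ contains at least $Q/(2q\ln Q)$ primes congruent to 1 modulo $q$. Draw $s$ of them, $p_1,\dots,p_s$, by rejection sampling. For each $j$, find $\zeta_j$ of order $q$ modulo $p_j$ by raising random residues to the power $(p_j-1)/q$. With probability $1-o(1)$ this ends in polynomial time and the primes are distinct and not bad. Assume that it does.

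*Construction.* Let $b=\prod_jp_j$. For $0\le i<q$ let $z_{j,i}=1+\zeta_j+\dots+\zeta_j^{i-1}$, so that $z_{j,0}=0$ and $z_{j,1}=1$. Independently for each $j$, draw $g_j$ uniformly among the $K$ integers of $(w_jp_j/W,\ w_jp_j/W+K]$. Then $0<g_j<p_j$, and for every set $J$ of indices,

$$0\le\sum_{j\in J}\Bigl(\frac{g_j}{p_j}-\frac{w_j}W\Bigr)\le\eta.\tag{7}$$

Choose $x_0\in[0,b)$ with $x_0(\zeta_j-1)\equiv g_jb/p_j\pmod{p_j}$ for all $j$. It is a unit modulo $b$. Thus $x^q\equiv x_0^q\pmod b$ holds if and only if there are $i_1,\dots,i_s\in[0,q)$ with $x\equiv x_0\zeta_j^{i_j}\pmod{p_j}$ for all $j$. As $\zeta_j^i=1+(\zeta_j-1)z_{j,i}$, these congruences are equivalent to

$$\frac{x-x_0}b\equiv\sum_j\frac{z_{j,i_j}\,g_j}{p_j}\pmod1.\tag{8}$$

Set

$$X=x_0+b+b\tau/W,\qquad\Delta=(X+\eta b)^q-X^q,\qquad T=\lfloor\Delta/b\rfloor,$$

and let $c$ be the least integer with $c\ge X^q$ and $c\equiv x_0^q\pmod b$. Since $X\ge b$ and $\eta b\ge1$, we have $\Delta\ge b$ and $T\ge1$. For $0\le t\le qT$, convexity gives

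$$X^q\le c+bt\le X^q+2q\Delta\le(X+2q\eta b)^q\le(4b)^q.\tag{9}$$

As $\log b=O(\sigma^2\log q)$, this proves the size bound.

*Positive instances.* Suppose $\sum_{j\in J}w_j=\tau$. The integer $x=x_0+b+\sum_{j\in J}g_jb/p_j$ satisfies (8), and it lies in $[X,X+\eta b]$ by (7). Therefore $x^q=c+bt$ with $0\le t\le T$.

*Negative instances.* Suppose $c+bt=x^q$ with $0\le t\le qT$. By (9), $X\le x\le X+2q\eta b$. By (8), some vector $(i_1,\dots,i_s)$ then satisfies

$$\sum_j\frac{z_{j,i_j}\,g_j}{p_j}-\frac\tau W\in[0,2q\eta]+\mathbb Z.\tag{10}$$

If all $i_j$ are 0 or 1, let $J=\{j:i_j=1\}$. By (7), the number $(\sum_{j\in J}w_j-\tau)/W$ is within $2q\eta<1/W$ of an integer. This is impossible, since its numerator is a non-zero integer of absolute value less than $W$.

Now fix a vector with some $i_j\ge2$, and fix all the draws except $g_j$. If two values of $g_j$ at distance $h$ both satisfied (10), we would have $hz_{j,i_j}\equiv h'\pmod{p_j}$ with $|h'|\le2q\eta p_j\le4qsK$. The integer (6) is the resultant of the $q$-th cyclotomic polynomial with a polynomial that would then share the root $\zeta_j$ with it modulo $p_j$. So $p_j$ would be bad, contrary to our assumption. Each such vector therefore satisfies (10) with probability at most $1/K$. There are at most $q^s$ vectors, so the total probability is at most $1/100$. ▽

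We amplify the resulting tests by sampling conjunctions, in the manner of the randomized products of Berman and Schnitger [2]. We shall use twice the following fact: among $m$ independent events of probability at most $1/m$ each, $\ell$ or more occur with probability at most

$$\binom m\ell m^{-\ell}\le1/\ell!\,.\tag{11}$$

**Theorem 3:** Assume *GRH* and **NP** $\not\subseteq$ **BPP**. For every $\epsilon>0$, *MaxPL* has no polynomial time algorithm with ratio $n^{1/7-\epsilon}$.

**Proof of Theorem 3:** Fix an integer $r\ge4$, choose a prime $q\in[\sigma^r,2\sigma^r]$, and apply Lemma 4. Let $\mathcal P$ be the set of primes $p\equiv1\pmod q$ up to $Y=(q\sigma)^6$.

Suppose $y=c+bt$, with $0\le t\le qT$, is not a $q$-th power. The error terms in (4) and (5) are $O(q^4\sigma^5\log q)$, and both main terms are $\Omega(q^4\sigma^6/\log q)$. Since $\log^2q=o(\sigma)$, the number $y$ is a $q$-th power modulo at most a fraction $2/q$ of the primes in $\mathcal P$.

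Make $m=\lfloor(q/2)^r\rfloor$ independent tests. For each, draw $r$ primes independently and uniformly from $\mathcal P$. The modulus is their product, and $t$ passes if $c+bt$ is a $q$-th power modulo each of them.

For a positive instance, some $t\le T$ passes every test. For a negative instance, each $t\le qT$ passes each test with probability at most $1/m$. Take $\ell=q^2$ in (11). Since $\log(qT)=o(q^2)$, a union bound shows that, with probability $1-o(1)$, $val(t)\le q^2$ for all $t\le qT$.

As $2\ln m\le q$, Lemma 3 applies. The gap is $m/(4q^2)\ge2q^{r-3}$, and

$$n\le2+mY^r\le q^{7r}\sigma^{6r}\le q^{7r+6}.$$

For fixed $r$ the reduction is polynomial, and it excludes ratio $n^{(r-3)/(7r+6)}$. This exponent tends to $1/7$ as $r$ grows. ▽

## 4 Signed Regular Grammars

The cycles above spend $d$ non-terminals on an oscillation of period $d$. With negative weights, two non-terminals give a rotation by an arbitrarily small angle. This saving is enough to match Theorem 1.

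We use Chan's theorem [5, Theorem 1.1] for a prime $q\ge5$ and the pairwise independent subgroup $\{(x+jy)_{j\in\mathbb Z_q}:x,y\in\mathbb Z_q\}$ of $\mathbb Z_q^q$. It gives systems of constraints of arity $q$ over $\mathbb Z_q$ for which it is **NP**-hard to distinguish two cases:

- some assignment satisfies at least half of the constraints;
- no assignment satisfies more than a fraction $2q^{2-q}$ of them.

Take such a system, of size $\sigma$ and with variables $1,\dots,\nu$, where $\nu\le\sigma$. The construction has three ingredients.

*Conjunctions.* Let $r=\lceil\log_2\sigma\rceil$ and $m=\lfloor(q^{q-2}/2)^r\rfloor$. Form $m$ independent conjunctions, each of $r$ independently drawn constraints. The $i$-th conjunction involves a set $V_i$ of at most $qr$ variables.

*Kernels.* For $c\in\mathbb Z_q$ and $|z|=1$ let

$$F_c(z)=\Bigl|\frac1q\sum_{j=0}^{q-1}(z\,\overline{\omega_c})^j\Bigr|^2 .$$

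For $\omega_c=e^{2\pi\mathrm ic/q}$ these are Fejér kernels: they sum to 1, and $F_c(\omega_c)=1$. We take instead sufficiently close numbers $\omega_c\in\mathbb Q(\mathrm i)$. By continuity we can choose them, and a multiple $B$ of $q$, depending only on $q$, so that

$$\sum_cF_c(z)\le2,\qquad F_c(e^{2\pi\mathrm ix})\ge\tfrac12\ \text{ whenever }|x-c/q|\le2/B.\tag{12}$$

*Rotations.* For each variable $v$ choose $\lambda_v=e^{2\pi\mathrm ix_v}\in\mathbb Q(\mathrm i)$ with $|x_v-B^{-v}|\le B^{-\nu-1}$. One can take $\lambda_v=(1+\mathrm i\rho)/(1-\mathrm i\rho)$, where $\rho$ is a rational approximation of $\tan(\pi B^{-v})$ with $O(\nu)$ bits.

Now define

$$\varphi(t)=1+\sum_{i=1}^m\ \sum_{(c_v)}\ \prod_{v\in V_i}F_{c_v}(\lambda_v^t),$$

where the inner sum ranges over the assignments of $V_i$ that satisfy the $i$-th conjunction. With $\delta=1/(2B^\nu)$, let $u_t=(1-\delta)^t\varphi(t)/\Gamma$, where $\Gamma$ is chosen so that $\sum_{t\ge0}u_t=1$.

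**Theorem 4:** Assume **NP** $\not\subseteq$ **BPP**. For every $\epsilon>0$, *MaxPL* for signed grammars has no polynomial time algorithm with ratio $n^{1/2-\epsilon}$.

**Proof of Theorem 4:** The sequence $\varphi$ is positive and rational. It is a linear combination, over $\mathbb Q(\mathrm i)$, of the geometric sequences with ratios $\prod_{v\in V_i}\lambda_v^{j_v}$, where $|j_v|<q$. These ratios form a set of size $n\le m(2q)^{qr}$ that is closed under conjugation. Hence $\Gamma$ is rational, and $u$ satisfies a rational linear recurrence of order $n$.

Take non-terminals $S=A_0,\dots,A_{n-1}$. Give $A_j\to a$ weight $u_j$, give $A_j\to aA_{j+1}$ weight 1 for $j<n-1$, and give the rules $A_{n-1}\to aA_j$ the coefficients of the recurrence. Then $pr_G(a^{t+1})=u_t$, so $G$ is a signed grammar. For fixed $q$ it is computed in polynomial time.

Suppose that $(c_v)$ satisfies at least half of the constraints. It satisfies each conjunction with probability at least $2^{-r}$. Since $m2^{-r}\to\infty$, with probability $1-o(1)$ it satisfies at least $m2^{-r-1}$ conjunctions. Represent each $c_v$ in $[0,q)$ and let

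$$t=\sum_v(c_vB/q)B^{v-1}<B^\nu.$$

Modulo 1, the number $tB^{-v}$ is within $1/B$ of $c_v/q$, so $tx_v$ is within $2/B$ of it. By (12) and $(1-\delta)^t\ge1/2$,

$$\Gamma\cdot opt(G)\ge m\,2^{-qr-r-2}.$$

In the negative case, apply (11) with $\ell=q\sigma$ to each of the $q^\nu$ assignments. With probability $1-o(1)$, none satisfies more than $q\sigma$ conjunctions. Fix any $t$. By (12) there are probability distributions $\pi_v$ on $\mathbb Z_q$ with $F_c(\lambda_v^t)\le2\pi_v(c)$. So $\varphi(t)-1$ is at most $2^{qr}$ times the expected number of conjunctions satisfied by an assignment drawn from $\prod_v\pi_v$. Hence

$$\Gamma\cdot opt(G)\le2^{qr+1}q\sigma.$$

The gap $\gamma$ and the size $n$ therefore satisfy

$$\log_2\gamma\ge r\,(q\log_2q-O(q)),\qquad\log_2n\le r\,(2q\log_2q+q),$$

with an absolute implied constant. For $q$ large enough, $\gamma\ge2n^{1/2-\epsilon}$. ▽

## 5 Grammars within a Fixed Regular Language

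The preceding results depend on how few strings there are to choose from. To make this precise, fix an infinite regular language $L$.

**Problem** *Maximum Probability of a String in $L$* (*MaxPS*($L$)).
**Instance** A *SRG* $G$ with $pr_G(w)=0$ for all $w\notin L$.
**Solution** A string $w$, written as a product of powers with exponents in binary.
**Measure** $pr_G(w)$.

**Definition 2:** A *pattern with $j$ stars* is a set $x_0y_1^\star x_1\cdots y_j^\star x_j$ in which distinct tuples of exponents give distinct strings.

The following alternative is classical [17]. Take a deterministic automaton for $L$ with no useless states.

- If no state lies on two different simple cycles, $L$ is a finite union of patterns. If the largest number of stars is $k$, then $L$ has $\Theta(h^k)$ strings of length at most $h$, and we say that it has *degree* $k$.
- Otherwise $L$ contains a set $x\{y,y'\}^\star z$ with $y\ne y'$ and $|y|=|y'|$, and it has *exponential growth*.

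Given a one-letter grammar $G$ and a pattern with $j$ stars, construct $G'$ from $j$ copies of $G$ as follows.

- $G'$ first writes $x_0$ and enters the first copy.
- The $i$-th copy writes $y_i$ in place of each $a$.
- When the $i$-th copy terminates, $G'$ writes $x_i$ and enters the next copy, or stops if $i=j$.

These strings are written by chains of rules of weight 1, shared among all rules with the same target. If the $x_i$ and $y_i$ have bounded length, $G'$ has $O(jn)$ non-terminals. It is a *SRG* if $G$ is, and a signed grammar if $G$ is. Since a string determines its exponents,

$$opt(G')=opt(G)^j.\tag{13}$$

**Theorem 5:** Let $\epsilon>0$. If $L$ has degree $k$, then:

1. *MaxPS*($L$) has a polynomial time algorithm with ratio $(4\sqrt n)^k$, also for signed grammars;
2. for signed grammars, ratio $n^{k/2-\epsilon}$ is impossible in polynomial time unless **NP** $\subseteq$ **BPP**;
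3. for *SRG*s, under *GRH*, ratio $n^{k/7-\epsilon}$ is impossible in polynomial time unless **NP** $\subseteq$ **BPP**.

If $L$ has exponential growth, ratio $2^{n^{1-\epsilon}}$ is **NP**-hard for *SRG*s.

**Proof of Theorem 5:** An optimal string has exponents $(t_1,\dots,t_j)$ in one of the patterns of $L$, with $j\le k$. When only one exponent varies, the probabilities form a sequence as in Lemma 1, of dimension $n+1$ and with sum at most 1. So each $t_i$ satisfies (2).

Inequality (3) holds for every such sequence, with $h$ depending only on $t$. Applying it in each coordinate in turn gives a box $\prod_i[0,2^{h_i})$, with all $h_i\le H$, on which the mean of $pr_G^2$ is at least $opt(G)^2/(4(n+1))^k$.

There are polynomially many patterns and boxes. Using Lemma 2, select the one with the largest estimated mean, and halve its sides as in Theorem 1. This makes at most $kH+1$ selections, so by (1) polynomially many bits keep the total loss below half of the bound. The ratio is at most $\sqrt2\,(8n)^{k/2}\le(4\sqrt n)^k$, which proves claim 1.

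For claims 2 and 3, apply (13) with a $k$-star pattern of $L$ to the grammars of Theorems 4 and 3. The gap is raised to the power $k$, while the number of non-terminals grows by a constant factor.

Finally, a language of exponential growth contains the pattern $x(y^\star y')^jz$ for every $j$. The reduction of Theorem 2 gives gap at least 2 with at most $n_0=\sigma^{O(1)}$ non-terminals. Take $j=n_0^{\lceil2/\epsilon\rceil}$. By (13), the new grammar has gap at least $2^j$ and $O(j^{1+\epsilon/2})$ non-terminals, which proves the last claim. ▽

## 6 Conclusions

The most probable length of a one-letter stochastic grammar can be approximated with ratio $4\sqrt n$, however small the rule probabilities are. No constant ratio is possible unless **P** = **NP**, so the closing question of [4] has a negative answer even for one letter. Under the same assumption, a regular language admits a polynomial ratio exactly when it has polynomial growth. For signed grammars, the best exponent is half the degree of growth unless **NP** $\subseteq$ **BPP**.

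Two questions remain for *SRG*s. Under the stated hypotheses we have placed the one-letter exponent between $1/7$ and $1/2$, but we have not determined it. By Theorem 4, any improvement on $1/2$ must use the non-negativity of the rule weights. It would also be of interest to prove Theorem 3 without *GRH*.
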